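# Higher Order Problems in the Calculus of Variations with Slow Growth: Existence of Minimizers and Uniform Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_a^b\Lambda(t,x,\dots,x^{(N)})\,dt$, $N\ge2$, over scalar arcs with prescribed boundary data, without assuming superlinearity. The Lagrangian is lower semicontinuous, locally bounded, convex and of at least linear growth in the last variable, and it satisfies a Lipschitz condition in $(t,x,\dots,x^{(N-2)})$. Its Hamiltonian is bounded below, locally uniformly and for large $|x^{(N)}|$, by $g(|x^{(N)}|)$, where $g$ is continuous, nondecreasing and unbounded. For $N=1$ these hypotheses are known to give a minimizer for all boundary data. For $N\ge2$ we determine exactly the data for which existence can fail. We prove that existence holds for all data and all such Lagrangians if and only if $\int^{\infty}g(s)^2s^{-2}\,ds=+\infty$. For continuous Lagrangians it holds whatever the rate $g$. If the integral diverges, or if the Lagrangian is continuous, the $N$-th derivatives of the minimizers are bounded uniformly on bounded sets of data.

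*Keywords:* Calculus of variations, higher order problems, slow growth, existence of minimizers, a priori estimates, Du Bois-Reymond condition.

*2020 Mathematics Subject Classification:* 49J05, 49N60, 49K15.

## 1. Introduction

Given an integer $N\ge2$ and a boundary datum $\omega=(A_0,\dots,A_{N-1},B_0,\dots,B_{N-1})\in\mathbb R^{2N}$, we study the problem

$$(\mathrm P_\omega)\quad\begin{cases}\text{Minimize } I(x):=\displaystyle\int_a^b\Lambda\big(t,x(t),\dots,x^{(N)}(t)\big)\,dt\ \text{ over } x\in W^{N,1}([a,b],\mathbb R),\\[2mm] x^{(i)}(a)=A_i,\quad x^{(i)}(b)=B_i\quad(0\le i\le N-1).\end{cases}$$

The direct method gives a solution when $\Lambda$ is lower semicontinuous, and convex and superlinear in its last variable $\xi$. Without superlinearity, the derivatives of order $N-1$ of a minimizing sequence may develop jumps.

For $N=1$, superlinearity can be replaced by the growth condition (G) of Cellina, Treu and Zagatti [7]. It requires that the Hamiltonian $\xi\cdot\nabla_\xi\Lambda-\Lambda$ tend to $+\infty$ with $|\xi|$, at any rate. Under a still weaker condition, Clarke [8] obtained Lipschitz minimizers for lower semicontinuous Lagrangians that are convex in $\xi$ and satisfy a Lipschitz condition in time; see also [5]. Lipschitz bounds that are uniform in the boundary data were proved by Dal Maso and Frankowska [10] for superlinear growth, and in [3, 14] for slow growth. For multiple integrals of the gradient with radial integrands, a condition of type (G) governs the solvability of the Dirichlet problem [1, 6].

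For $N\ge2$, regularity under superlinear growth was studied in [9, 12]. When $\Lambda$ depends on $\xi$ alone, $(\mathrm P_\omega)$ is a convex moment problem, whose solvability can be studied by duality, as in [4]. The work closest to ours is that of Bernis, Bettiol and Mariconda [2]. For Lagrangians that are merely Borel in the last two variables, they prove that a scalar minimizer either is a polynomial of degree at most $N-1$ or satisfies a Du Bois-Reymond condition. They deduce that, under (G), its $N$-th derivative is bounded. The minimizer is assumed to exist, and the bound depends on multipliers whose size is not controlled.

We ask whether (G) also produces minimizers when $N\ge2$, as it does when $N=1$. To our knowledge this question has not been considered. The answer depends on the polynomial alternative of [2], which is harmless for a single minimizer but not for a sequence. We work with scalar arcs and with locally bounded, lower semicontinuous Lagrangians, convex and of at least linear growth in $\xi$, and Lipschitz in $(t,x,\dots,x^{(N-2)})$ in the sense of Section 2. In this class we prove the following.

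(a) Under (G), a minimizer exists unless $\omega$ belongs to an explicit set $\mathcal C$ of *critical data*. These data agree with those of a polynomial of degree at most $N-1$ up to order $N-2$, but not at order $N-1$. Existence fails at each critical datum for some Lagrangian satisfying (G).

(b) If the Hamiltonian grows at a rate $g$ with $\int^\infty g(s)^2s^{-2}ds=+\infty$, a minimizer exists for all data. This condition cannot be weakened.

(c) If $\Lambda$ is continuous in $x^{(N-1)}$ at $\xi=0$, then (G) alone gives a minimizer for all data.

(d) In cases (b) and (c), and also for superlinear Lagrangians, the minimizers are bounded in $W^{N,\infty}$ uniformly on bounded sets of data.

The exponent $2$ in (b) comes from a competition at the endpoints. Rounding off a jump of $x^{(N-1)}$ with a profile $\beta$ saves at least $\int g(|\dot\beta|)$, to first order, but it disturbs the lower order boundary conditions. Restoring them can cost as much as a multiple of $(\int\beta)^{1/2}$. The integral condition says that the saving can be made to dominate.

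Our general scheme, a superlinear penalization followed by a uniform estimate, is Clarke's indirect method [8]. We obtain the estimate from the necessary condition of [2] and a blow-up argument. To compare arcs when $\Lambda$ is discontinuous, we combine subgradients with the chain rule, a device that goes back to De Giorgi, Buttazzo and Dal Maso [11].

**Notation.** We write $\Lambda(z,v,\xi)$, with $z=(t,x_0,\dots,x_{N-2})$, $v=x_{N-1}$ and $\xi=x_N$. For an arc $x$ we set $z_x(t):=(t,x(t),\dots,x^{(N-2)}(t))$. The convex subdifferential in $\xi$ is denoted by $\partial_\xi\Lambda$, and $\Omega_\rho:=[a,b]\times[-\rho,\rho]^N$. For $\varphi$ integrable on an interval $J$, which will be clear from the context, we set

$$\mu(\varphi):=\max\Big\{\Big|\int_J\pi\varphi\Big| : \pi\text{ is a polynomial},\ \deg\pi\le N-2,\ |\pi|\le1\text{ on }J\Big\}\le\|\varphi\|_{L^1}.$$

By Taylor's formula, if $z_x(a)=z_y(a)$, then $z_x(b)=z_y(b)$ if and only if $\mu(x^{(N-1)}-y^{(N-1)})=0$. We shall use the chain rule

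$$\int_s^t p(u)\,\dot u=\int_{u(s)}^{u(t)}p(y)\,dy,\tag{1}$$

which holds for $u$ absolutely continuous and $p$ bounded and Borel [15].

## 2. Hypotheses

**Hypothesis (A).** The function $\Lambda:[a,b]\times\mathbb R^{N+1}\to\mathbb R$ is lower semicontinuous, bounded on bounded sets and convex in $\xi$. There are $\alpha>0$ and $d\ge0$ such that $\Lambda(z,v,\xi)\ge\alpha|\xi|-d$.

**Hypothesis (S).** For every $\rho>0$ there is $\kappa\ge0$ such that, for all $(z,v),(z',v)\in\Omega_\rho$ and $\xi\in\mathbb R$,

$$|\Lambda(z',v,\xi)-\Lambda(z,v,\xi)|\le\kappa\big(1+|\Lambda(z,v,\xi)|\big)\,|z'-z|.$$

No continuity in $v$ is required, and (S) holds trivially when $\Lambda$ depends only on $(v,\xi)$.

**The growth assumptions.** For $\rho>0$ and $s\ge0$ let

$$g_\rho(s):=\inf\big\{p\xi-\Lambda(z,v,\xi):\ (z,v)\in\Omega_\rho,\ |\xi|\ge s,\ p\in\partial_\xi\Lambda(z,v,\xi)\big\}.$$

This function is nondecreasing. It is finite, since $p\xi-\Lambda(z,v,\xi)\ge-\Lambda(z,v,0)$. We consider the two conditions

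$$(\mathrm G)\qquad \lim_{s\to+\infty}g_\rho(s)=+\infty\quad\text{for every }\rho>0,$$

$$(\mathrm G_2)\qquad \int_1^{+\infty}\frac{\max\{g_\rho(s),0\}^2}{s^2}\,ds=+\infty\quad\text{for every }\rho>0.$$

Clearly $(\mathrm G_2)$ implies (G).

**Remark 2.1.** Under (A), condition (G) holds if $\Lambda$ is *superlinear*, that is, if $\Lambda\ge\Theta(|\xi|)$ with $\Theta(s)/s\to+\infty$; see [2, Section 2]. For a smooth, even, convex $\Lambda=f(\xi)$ we have $(f(s)/s)'=g(s)/s^2$, where $g(s)=sf'(s)-f(s)$. In this case superlinearity, $(\mathrm G_2)$ and (G) mean respectively

$$\int^{\infty}\frac{g(s)}{s^2}\,ds=+\infty,\qquad\int^{\infty}\frac{g(s)^2}{s^2}\,ds=+\infty,\qquad g(+\infty)=+\infty.$$

**The critical data.** For a datum $\omega$ set

$$c_\omega:=\frac{B_{N-2}-A_{N-2}}{b-a},\qquad D_a:=A_{N-1}-c_\omega,\qquad D_b:=B_{N-1}-c_\omega.$$

Let $\mathcal E$ be the set of data for which there is a polynomial $q_\omega$ of degree at most $N-1$ with

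$$q_\omega^{(i)}(a)=A_i,\qquad q_\omega^{(i)}(b)=B_i\qquad(0\le i\le N-2).$$

Then $q_\omega^{(N-1)}\equiv c_\omega$. The set $\mathcal E$ is a linear subspace of $\mathbb R^{2N}$ of codimension $N-2$.

We call $\omega$ *critical*, and write $\omega\in\mathcal C$, if $\omega\in\mathcal E$, $(D_a,D_b)\ne(0,0)$ and, when $N=2$, $D_aD_b\ge0$. The closure $\overline{\mathcal C}$ is obtained by dropping the requirement $(D_a,D_b)\neq(0,0)$.

## 3. Main results

### 3.1. Existence

We say that $c$ is a Lebesgue point of a function $W$ if $r^{-1}\int_{c-r}^{c+r}|W(v)-W(c)|\,dv\to0$ as $r\downarrow0$.

**Theorem 3.1.** *Assume* (A), (S) *and* (G). *Then $(\mathrm P_\omega)$ has a minimizer in each of the following cases:*

(i) *$\omega$ is not critical;*

(ii) *$c_\omega$ is a Lebesgue point of $\Lambda(z,\cdot,0)$ for every $z$;*

(iii) *$\Lambda$ satisfies* $(\mathrm G_2)$.

*In particular, a minimizer exists for almost every $\omega$, and for every $\omega$ if the functions $\Lambda(z,\cdot,0)$ are continuous.*

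### 3.2. Uniform regularity

Under these hypotheses every minimizer belongs to $W^{N,\infty}$, by [2, Theorem 3.6]. The next result makes the bound uniform.

**Theorem 3.2.** *Assume* (A), (S) *and* (G), *and let $\mathcal K\subset\mathbb R^{2N}$ be compact. Suppose that one of the following holds:*

(i) $\mathcal K\cap\overline{\mathcal C}=\emptyset$;

(ii) *$\Lambda(z,\cdot,0)$ is continuous for every $z$;*

(iii) *$\Lambda$ satisfies* $(\mathrm G_2)$;

(iv) *$\Lambda$ is superlinear.*

*Then there is a constant $K$ such that $\|x^{(N)}\|_\infty\le K$ for every $\omega\in\mathcal K$ and every minimizer $x$ of $(\mathrm P_\omega)$.*

This gives an existence theorem for the Bolza problem of [2]. Let $\omega(x)$ denote the boundary datum of an arc $x$.

**Corollary 3.3.** *Assume* (A), (S), (G) *and one of the conditions* (ii), (iii) *of Theorem 3.2. Let $\Psi:\mathbb R^{2N}\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Suppose that $(A_0,\dots,A_{N-1})$ stays bounded on the domain of $\Psi$. Then $I(x)+\Psi(\omega(x))$ attains its minimum over $W^{N,1}$ at an arc in $W^{N,\infty}$.*

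### 3.3. Sharpness

Neither the set $\mathcal C$ nor condition $(\mathrm G_2)$ can be improved.

**Theorem 3.4.** *Let $g:[0,+\infty[\,\to[0,+\infty[$ be continuous, nondecreasing and unbounded, with $g(s)=O(s^2)$ as $s\to0$ and*

$$\int_1^{+\infty}\frac{g(s)^2}{s^2}\,ds<+\infty.$$

*Set $\Phi(s):=s\int_s^{+\infty}g(r)r^{-2}dr$, and let $\omega\in\mathcal C$. For every sufficiently large $K$, the Lagrangian*

$$\Lambda(z,v,\xi):=K|\xi|-\Phi(|\xi|)-K\,\mathbf 1_{\{c_\omega\}}(v)\tag{2}$$

*satisfies* (A), (S) *and* (G), *with $g_\rho=g$ for all $\rho$, and $(\mathrm P_\omega)$ has no minimizer. Moreover, there are data $\omega_n\to\omega$ and minimizers $x_n$ of $(\mathrm P_{\omega_n})$ such that $\|x_n^{(N)}\|_\infty\to+\infty$.*

The assumption on $g$ near $0$ is only a normalization.

**Example 3.5.** Let $0<\gamma<1$ and $K\ge1$, and let $W$ be lower semicontinuous, locally bounded and bounded below. Consider

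$$\Lambda=K|\xi|-(1+|\xi|)^\gamma+W(v),$$

for which $g_\rho(s)\sim(1-\gamma)s^\gamma$. If $\gamma\ge1/2$, or if $W$ is continuous, every problem $(\mathrm P_\omega)$ has a solution. If $\gamma<1/2$, $\omega\in\mathcal C$, $W=-K\mathbf 1_{\{c_\omega\}}$ and $K$ is large, there is none. The growth of $|\xi|-\sqrt{|\xi|}$, the model example in [2], is thus exactly at the threshold.

**Remark 3.6.** Condition (G) cannot be dropped for continuous Lagrangians. Take $N=2$, $\Lambda=\sqrt{1+\xi^2}$ and $A_1=B_1=0$. Then $(\mathrm P_\omega)$ is Dido's problem for the graph of $\dot x$. As is classical, it has no solution when the prescribed area $B_0-A_0$ exceeds that of the half disc with diameter $[a,b]$.

## 4. Estimates for penalized minimizers

### 4.1. The auxiliary problems

In Sections 4–6 we assume (A), (S) and (G). Adding a constant to $\Lambda$, we may suppose that $\Lambda\ge1+\alpha|\xi|$.

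In Sections 4 and 5 we fix data $\omega_j\to\omega$ and convex functions $\theta_j:\mathbb R\to[0,+\infty[$ vanishing on $[-j,j]$. The choice $\theta_j\equiv0$ is allowed. We set $\Lambda_j:=\Lambda+\theta_j(\xi)$ and denote by $I_j$ the corresponding functional. We suppose that $x_j$ *minimizes $I_j$ among the arcs with datum $\omega_j$*, and we write

$$z_j:=z_{x_j},\qquad v_j:=x_j^{(N-1)}.$$

All statements are meant for $j$ large, and constants do not depend on $j$.

Comparison with a Hermite interpolation polynomial gives $I_j(x_j)\le M$ for some $M$. Hence $\int_a^b|\dot v_j|\le M/\alpha$. The points $(z_y(t),y^{(N-1)}(t))$ stay in a fixed bounded set when $y$ has the initial values of $\omega_j$ and $\int|y^{(N)}|\le M/\alpha+1$. We choose $\rho$ so that $\Omega_\rho$ contains all points of $[a,b]\times\mathbb R^N$ within distance $1+b-a$ of this set, and we put $g:=g_\rho$.

For $(z,v),(z',v)\in\Omega_\rho$ and $p\in\partial_\xi\Lambda_j(z,v,\xi)$ we have

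$$1+\alpha|\xi|\le\Lambda_j(z',v,\xi)\le(1+C|z'-z|)\,\Lambda_j(z,v,\xi),\tag{3}$$

$$p\xi-\Lambda_j(z,v,\xi)\ge g(|\xi|),\tag{4}$$

$$\Lambda_j(z,v,\xi)+|p|\le C(k)\qquad\text{if }|\xi|\le k\le j-1.\tag{5}$$

Here (3) follows from (S). Inequality (4) holds because $p'\xi-\theta_j(\xi)\ge0$ for $p'\in\partial\theta_j(\xi)$. Finally, (5) follows from convexity and local boundedness.

### 4.2. Restoring the boundary conditions

**Lemma 4.1.** *Let $E_1,\dots,E_{N-1}$ be pairwise disjoint compact intervals in the interior of a compact interval $J$. There are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, $t_i\in E_i$ and $\chi_i(t):=\max\{1-|t-t_i|/\delta,0\}$. For every $\varphi\in L^1(J)$ there are $\lambda_1,\dots,\lambda_{N-1}$ such that*

$$\mu\Big(\varphi+\sum_i\lambda_i\chi_i\Big)=0,\qquad|\lambda_i|\le C\mu(\varphi)/\delta.$$

*Proof.* The matrix with entries $\delta^{-1}\int t^k\chi_i$, $0\le k\le N-2$, differs by $O(\delta)$ from the Vandermonde matrix $(t_i^k)$. The inverse of the latter is bounded uniformly for $t_i\in E_i$. □

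The next lemma replaces the lower order boundary conditions by a square root penalty. Set

$$F_j(w):=\int_a^b\Lambda_j(z_j(t),w(t),\dot w(t))\,dt.$$

**Lemma 4.2.** *There is $C$ such that every $w\in W^{1,1}([a,b])$ that agrees with $v_j$ at $a$ and $b$ satisfies*

$$F_j(v_j)\le F_j(w)+C\big(\|w-v_j\|_{L^1}+\mu(w-v_j)^{1/2}\big).$$

*Proof.* Since $F_j(v_j)\le M$, we may assume that $F_j(w)\le M$, so that $\int|\dot w|\le M/\alpha$. For the same reason we may assume that $\mu(w-v_j)$ is smaller than a fixed constant. Let $\delta>\mu(w-v_j)^{1/2}$ be small, and fix nondegenerate intervals $E_i$ as in Lemma 4.1.

Each $E_i$ contains at least $|E_i|/(4\delta)$ nonoverlapping intervals of length $2\delta$. On one of them, say $[t_i-\delta,t_i+\delta]$, the variation of $w$ is at most $C\delta$. Replace $w$ on these $N-1$ intervals by its affine interpolants. This changes $w$ by at most $C\delta^2$ in $L^1$.

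By Lemma 4.1 we can then add functions $\lambda_i\chi_i$, with $|\lambda_i|\le C\delta$, to obtain $\tilde w$ with $\mu(\tilde w-v_j)=0$. On the modified intervals $|\dot{\tilde w}|\le C$. By (5) and the positivity of $\Lambda_j$,

$$F_j(\tilde w)\le F_j(w)+C\delta,\qquad\|\tilde w-w\|_{L^1}\le C\delta^2.$$

The arc $y$ defined by $y^{(N-1)}=\tilde w$ and $z_y(a)=z_j(a)$ has datum $\omega_j$, and $\|z_y-z_j\|_\infty\le C\|\tilde w-v_j\|_{L^1}$. Minimality and (3) give

$$F_j(v_j)\le I_j(y)\le\big(1+C\|\tilde w-v_j\|_{L^1}\big)F_j(\tilde w)\le F_j(w)+C\big(\delta+\|w-v_j\|_{L^1}\big).$$

Let $\delta$ decrease to $\mu(w-v_j)^{1/2}$. □

As a consequence, $v_j$ cannot oscillate rapidly.

**Lemma 4.3.** *There is $R_0$ such that, for $a\le s<t\le b$,*

$$\int_s^t|\dot v_j|\le|v_j(t)-v_j(s)|+R_0(t-s).\tag{6}$$

*Proof.* Suppose first that $v_j(s)=v_j(t)$. Put $\ell=t-s$ and $V=\int_s^t|\dot v_j|\le M/\alpha$. Apply Lemma 4.2 to the function that is constant on $[s,t]$ and equal to $v_j$ elsewhere. We obtain $\alpha V\le C\ell+C\sqrt{\ell V}$, and hence $V\le R_0\ell$.

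In general, suppose for instance that $v_j(s)\le v_j(t)$, and set

$$w(\tau):=\min\Big\{v_j(t),\ \max_{[s,\tau]}v_j\Big\}.$$

This function is absolutely continuous and nondecreasing, and it agrees with $v_j$ at $s$ and $t$. It is constant on each component of $\{w\ne v_j\}$, so the first case applies to each component. Almost everywhere on $\{w=v_j\}$ we have $\dot v_j=\dot w\ge0$. Adding the contributions gives (6). □

### 4.3. The Du Bois-Reymond condition

We use the following result [2, Theorem 3.1, Remark 2.1 and Corollary 3.4].

*Let $x$ be a minimizer for a real valued Borel Lagrangian $\widetilde\Lambda$, and put $v=x^{(N-1)}$. Suppose that, for a.e. $t$ and all $\sigma>0$, the function $\widetilde\Lambda(\cdot,v(t),\sigma\dot v(t))$ is Lipschitz with constant $k(t,\sigma)$ on a ball of fixed radius about $z_x(t)$. Suppose that $k$ is Lebesgue–Borel measurable and $k(\cdot,1)\in L^1$. If $x^{(N)}\not\equiv0$, there are absolutely continuous functions $\psi_0,\dots,\psi_{N-1}$ such that*

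$$\zeta:=(\dot\psi_0,\dot\psi_1,\dot\psi_2+\psi_1,\dots,\dot\psi_{N-1}+\psi_{N-2})$$

*satisfies $|\zeta|\le k(\cdot,1)$ a.e., and $H:=-\psi_0-\sum_{i=1}^{N-1}\psi_ix^{(i)}$ satisfies, for every $r>0$,*

$$\widetilde\Lambda(z_x,v,r\dot v)-\widetilde\Lambda(z_x,v,\dot v)\ge(r-1)\big(\widetilde\Lambda(z_x,v,\dot v)+H\big)\quad\text{a.e.}\tag{7}$$

**Lemma 4.4.** *If $\dot v_j\not\equiv0$, there are a continuous function $H_j$ and a polynomial $P_j$ of degree at most $N-2$ such that*

$$H_j\in\big\{p\dot v_j-\Lambda_j(z_j,v_j,\dot v_j):p\in\partial_\xi\Lambda_j(z_j,v_j,\dot v_j)\big\}\quad\text{a.e.},\tag{8}$$

$$\Big|H_j(t)-H_j(t')-\int_{t'}^tP_j\dot v_j\Big|\le C\quad\text{for all }t,t'\in[a,b].\tag{9}$$

*Proof.* By (3), the quoted result applies to $\Lambda_j$ with $k(t,\sigma)=C\Lambda_j(z_j(t),v_j(t),\sigma\dot v_j(t))$. Thus $\|\zeta\|_{L^1}\le CM$. Let $H_j$ be the function $H$ that it provides.

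By continuity in $r$, the null set in (7) can be chosen independent of $r$. Where $\dot v_j\neq0$, (7) and convexity show that $(\Lambda_j+H_j)/\dot v_j$ is a subgradient. Where $\dot v_j=0$, (7) gives $H_j=-\Lambda_j$. This proves (8).

Differentiating the definition of $H_j$ gives

$$\dot H_j=-\zeta\cdot\dot z_j-\psi_{N-1}\dot v_j.$$

Integrate successively the equations $\dot\psi_1=\zeta_1$ and $\dot\psi_i=-\psi_{i-1}+\zeta_i$ for $i\ge2$. We find that $-\psi_{N-1}$ differs from a polynomial $P_j$ of degree at most $N-2$ by at most $C\|\zeta\|_{L^1}$. Since $\|\dot z_j\|_\infty$ and $\|\dot v_j\|_{L^1}$ are bounded, (9) follows. □

## 5. A blow-up argument

Suppose that we are given intervals $J_j=[a_j,a_j+\ell_j]\subset[a,b]$ such that

$$\sup_j\frac1{\ell_j}\int_{J_j}|\dot v_j|<+\infty,\qquad\|\dot v_j\|_{L^\infty(J_j)}\to+\infty.\tag{10}$$

The lengths $\ell_j$ may tend to zero. For $s\in[0,1]$ set

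$$u_j(s):=\frac{v_j(a_j+\ell_js)-v_j(a_j)}{\ell_j},\qquad L_j(s,y,\xi):=\Lambda_j\big(z_j(a_j+\ell_js),\,v_j(a_j)+\ell_jy,\,\xi\big).$$

We write $\mathcal F_j(w;E):=\int_EL_j(s,w,\dot w)\,ds$, and we omit $E$ when $E=[0,1]$.

Properties (3)–(5) hold for $L_j$, with $s$ in place of $z$, at all levels $y$ within distance $1$ of the range of $u_j$. Only such levels occur below. Inequality (6) holds for $u_j$ with the same $R_0$. Rescaling Lemma 4.2 gives a constant $C_0$ such that

$$\mathcal F_j(u_j)\le\mathcal F_j(w)+C_0\big(\|w-u_j\|_{L^1}+\mu(w-u_j)^{1/2}\big)\tag{11}$$

for every $w\in W^{1,1}([0,1])$ that agrees with $u_j$ at $0$ and $1$.

The functions $u_j$ have bounded variations and $u_j(0)=0$. By Helly's theorem we may pass to a subsequence along which $u_j\to u$ at every point of $[0,1]$. We may also assume that $a_j$, $\ell_j$ and $v_j(a_j)$ converge, and that $z_j$ converges uniformly.

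**Proposition 5.1.** *The function $u$ is equal to a constant $y_0$ on $]0,1[$. If $N=2$, then $(u(0)-y_0)(u(1)-y_0)\ge0$. Moreover $u(0)=u(1)=y_0$ in each of the following cases:*

(a) *$\Lambda$ satisfies* $(\mathrm G_2)$;

(b) *$\Lambda(z,\cdot,0)$ is continuous for every $z$;*

(c) *$J_j=[a,b]$ and $\omega_j=\omega$ for all $j$, and $A_{N-1}+(b-a)y_0$ is a Lebesgue point of $\Lambda(z,\cdot,0)$ for every $z$;*

(d) *$\Lambda$ is superlinear.*

### 5.1. The limit is a step function

The next lemma is a limiting form of the analysis of abnormal multipliers in [2, Lemma 4.6].

**Lemma 5.2.** *There is a finite subset of $]0,1[$ on whose complement in $]0,1[$ the function $u$ is locally constant. If $u=y_0$ a.e. on an open interval, then $u=y_0$ everywhere on it.*

*Proof.* We start with the second assertion. Choose $s<s'$ in the interval with $u(s)=u(s')=y_0$. By (6), $|u-y_0|\le R_0(s'-s)$ on $[s,s']$. Such points can be found arbitrarily close to any given point of the interval, on either side of it. The assertion follows.

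Now rescale the functions of Lemma 4.4, keeping the names $H_j$ and $P_j$ for $H_j(a_j+\ell_js)$ and $\ell_jP_j(a_j+\ell_js)$. Then (8) and (9) hold for $u_j$ and $L_j$ on $[0,1]$. By (5) and (8), for each $k$ the functions $H_j$ are uniformly bounded a.e. on $\{|\dot u_j|\le k\}$, for large $j$. The complement of this set has measure at most $C/k$. So $(H_j)$ is bounded in measure.

Suppose that $\|P_j\|_\infty$ has a bounded subsequence. Along it, $H_j$ is uniformly bounded by (9). Since $g(|\dot u_j|)\le H_j$ a.e. by (4) and (8), condition (G) then bounds $\dot u_j$. This contradicts (10). Therefore $\|P_j\|_\infty\to+\infty$.

Along a subsequence, $P_j/\|P_j\|_\infty$ converges to a nonzero polynomial $P$, and $H_j/\|P_j\|_\infty\to0$ a.e. Divide (9) by $\|P_j\|_\infty$, integrate by parts and pass to the limit. For a.e. $s$ and $s'$ we obtain

$$P(s)u(s)-P(s')u(s')-\int_{s'}^s\dot Pu=0.$$

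Hence $P\,Du=0$ in the sense of distributions. So $u$ is a.e. constant, and therefore constant, on each component of $]0,1[\,\setminus\{P=0\}$. □

### 5.2. Two comparison lemmas

A *profile* is a continuous, strictly decreasing function $\beta:[0,T]\to\mathbb R$, with finitely many affine pieces, such that $\beta(T)=0$. We set

$$\mathcal G(\beta):=\int_0^Tg(|\dot\beta|),\qquad\mathcal A(\beta):=\int_0^T\beta.$$

For $h>0$, let $\beta_h(s):=h\beta(s/h)$ on $[0,hT]$ and $\beta_h:=0$ elsewhere on $\mathbb R$. Thus $\int\beta_h=h^2\mathcal A(\beta)$. By (G), there are affine profiles with $\mathcal G(\beta)>0$.

**Lemma 5.3.** *Suppose that $u=y_0$ on an open interval with left endpoint $s_0\in[0,1[$. Suppose also that $s_j\to s_0$ and $u_j(s_j)\to y_*\ne y_0$. Let $\beta$ be a profile. For every small $h>0$ there are $w_j\in W^{1,1}([0,1])$, equal to $u_j$ outside $]s_j,s_0+hT+h^2[$, such that*

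$$w_j-u_j\to\operatorname{sgn}(y_*-y_0)\,\beta_h(\cdot-s_0)\quad\text{in }L^1,$$

$$\limsup_j\big(\mathcal F_j(w_j)-\mathcal F_j(u_j)\big)\le-h\,\mathcal G(\beta)+C_\beta h^2.$$

*The mirror statement holds if $u$ is constant to the left of $s_0\in\,]0,1]$.*

*Proof.* By symmetry, let $y_*>y_0$. Take $h$ so small that $h\beta(0)<y_*-y_0$ and that $s_1:=s_0+hT+h^2$ lies in the interval where $u=y_0$.

A diagonal argument gives $\tau_j>s_j$ with $\tau_j\to s_0$ and $u_j(\tau_j)\to y_0$. By the intermediate value theorem there is $\sigma_j\in\,]s_j,\tau_j[$ with $u_j(\sigma_j)=y_0+h\beta(0)$. Define

$$w_j:=y_0+\beta_h(\cdot-\sigma_j)\quad\text{on }[\sigma_j,\sigma_j+hT].$$

On $[\sigma_j+hT,s_1]$, let $w_j$ interpolate affinely between $y_0$ and $u_j(s_1)$. Elsewhere let $w_j=u_j$. The slope of the connecting piece tends to $0$, and the asserted $L^1$ convergence follows by dominated convergence.

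Let $Y:=[y_0,y_0+h\beta(0)]$. For $y\in Y$, let $-k(y)$ be the slope of $y_0+\beta_h$ at the level $y$, with either choice at a corner. Freezing the first variable at $s_0$ by (3) and (5), and changing variables, we get

$$\mathcal F_j(w_j;[\sigma_j,s_1])\le m_j+C_\beta h^2+o(1),\qquad m_j:=\int_Y\frac{L_j(s_0,y,-k(y))}{k(y)}\,dy.\tag{12}$$

The numbers $m_j$ are bounded.

For $y\in Y$, let $p_j(y)$ be the right derivative of $L_j(s_0,y,\cdot)$ at $-k(y)$. For $y\notin Y$, let $p_j(y):=0$. The functions $p_j$ are Borel and uniformly bounded. Convexity, (5) and the positivity of $L_j$ give

$$L_j(s_0,y,\xi)\ge p_j(y)\xi-C_\beta\quad\text{for all }\xi.$$

On $Y$, inequality (4) gives

$$-p_j(y)\ge\frac{L_j(s_0,y,-k(y))+g(k(y))}{k(y)}.$$

Since $\int_Yg(k(y))/k(y)\,dy=h\mathcal G(\beta)$ and $\tau_j-\sigma_j\to0$, the chain rule (1) yields

$$\int_{\sigma_j}^{\tau_j}L_j(s_0,u_j,\dot u_j)\,ds\ge\int_{u_j(\sigma_j)}^{u_j(\tau_j)}p_j(y)\,dy-o(1)\ge m_j+h\mathcal G(\beta)-o(1).$$

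By (3), the left side is at most $(1+o(1))\,\mathcal F_j(u_j;[\sigma_j,s_1])$. Comparing with (12) proves the lemma. □

**Lemma 5.4.** *If $u$ is constant on $[\sigma,\tau]\subset[0,1]$, then*

$$\liminf_j\Big(\mathcal F_j(u_j;[\sigma,\tau])-\int_\sigma^\tau L_j(s,u_j,0)\,ds\Big)\ge0.$$

*Proof.* Divide $[\sigma,\tau]$ into intervals of equal length $\varepsilon$, and let $[s',s'']$ be one of them. Let $p_j(y)$ be the right derivative of $L_j(s',y,\cdot)$ at $0$. It is bounded by (5). By (3), convexity and (1),

$$(1+C\varepsilon)\,\mathcal F_j(u_j;[s',s''])\ge\int_{s'}^{s''}L_j(s,u_j,0)\,ds-C\varepsilon^2+\int_{u_j(s')}^{u_j(s'')}p_j(y)\,dy.$$

The last term tends to $0$. Sum over the intervals, let $j\to\infty$, and then let $\varepsilon\to0$. □

### 5.3. Proof of Proposition 5.1

**Step 1: there are no interior jumps.** Suppose that $u$ equals $y_-$ just to the left of $s_0\in\,]0,1[$ and $y_+\ne y_-$ just to the right. There are $s_j\to s_0$ with $u_j(s_j)=(y_-+y_+)/2$. Fix a profile with $\mathcal G(\beta)>0$, and apply Lemma 5.3 on both sides of $s_j$.

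The two modifications take place on disjoint intervals and have opposite signs. Their total limit $\varphi$ satisfies $\int\varphi=0$ and $\|\varphi\|_{L^1}=O(h^2)$, and it vanishes outside an interval of length $O(h)$. Hence $\mu(\varphi)=O(h^3)$. Passing to the limit in (11) gives

$$0\le-2h\,\mathcal G(\beta)+O(h^{3/2}),$$

which is false for small $h$. By Lemma 5.2, $u$ is equal to a constant $y_0$ on $]0,1[$.

**Step 2: the sign condition for $N=2$.** Suppose that $u(0)-y_0$ and $u(1)-y_0$ have opposite signs. Apply Lemma 5.3 at $s_j=s_0=0$ and its mirror version at $s_j=s_0=1$, with the same profile. The total limit $\varphi$ has integral zero, so $\mu(\varphi)=0$ because $N=2$. Now (11) gives $0\le-2h\mathcal G(\beta)+O(h^2)$, which is again false.

It remains to exclude a jump at an endpoint in cases (a)–(d). The two endpoints are treated in the same way, so assume that $u(0)\ne y_0$.

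**Step 3: case (a).** Apply Lemma 5.3 at $0$ and pass to the limit in (11). Divide by $h$ and let $h\to0$. We obtain

$$\mathcal G(\beta)\le C_0\,\mathcal A(\beta)^{1/2}\quad\text{for every profile }\beta,\tag{13}$$

where $C_0$ does not depend on $\beta$.

Choose $i_0$ with $g(2^{i_0})>0$. Put $\gamma_i:=g(2^i)$ for $i\ge i_0$, and $\gamma_{i_0-1}:=0$. Let $\beta$ descend from $\gamma_n$ to $0$, with slope $-2^i$ between the heights $\gamma_i$ and $\gamma_{i-1}$. Pieces of height zero are omitted. Then

$$\mathcal A(\beta)\le\mathcal G(\beta)=S_n:=\sum_{i=i_0}^n\gamma_i(\gamma_i-\gamma_{i-1})2^{-i},$$

so (13) gives $S_n\le C_0^2$. On the other hand,

$$S_n\ge\frac12\sum_{i=i_0}^n(\gamma_i^2-\gamma_{i-1}^2)2^{-i}\ge\frac14\sum_{i=i_0}^n\gamma_i^22^{-i}\ge\frac14\int_{2^{i_0}}^{2^n}\frac{g(s)^2}{s^2}\,ds.$$

This contradicts $(\mathrm G_2)$ for large $n$.

**Step 4: cases (b) and (c).** In these cases the boundary conditions can be restored at a cost that is negligible compared with $h$. Fix a profile with $\mathcal G(\beta)>0$, distinct points $t_1,\dots,t_{N-1}\in\,]0,1[$ and a large number $n$. Let $h$ be small and put $\delta:=nh$.

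Apply Lemma 5.3 at $0$, and call $\varphi$ the limit perturbation. Lemma 4.1 provides $\lambda_i$ such that

$$\mu\Big(\varphi+\sum_i\lambda_i\chi_i\Big)=0,\qquad|\lambda_i|\le Ch/n,$$

with $C$ independent of $n$ and $h$. In particular $|\lambda_i\dot\chi_i|\le1$ if $n$ is large.

We modify $w_j$ further by setting $w_j:=y_0+\lambda_i\chi_i$ on $T_i:=[t_i-\delta,t_i+\delta]$. We connect it affinely to $u_j$ on the two adjacent intervals of length $h^2$. The connecting pieces cost $O(h^2)$, and now $w_j-u_j\to\varphi+\sum_i\lambda_i\chi_i$ in $L^1$.

Set

$$\bar z_i:=\lim_jz_j(a_j+\ell_jt_i),\qquad W_i:=\Lambda(\bar z_i,\cdot,0),\qquad c_j:=v_j(a_j)+\ell_jy_0,\qquad c:=\lim_jc_j.$$

By (3) and (5),

$$\mathcal F_j(w_j;T_i)\le2\delta\int_0^1W_i(c_j+\ell_j\lambda_i\tau)\,d\tau+C|\lambda_i|+C\delta^2+o(1).$$

In case (b), $W_i$ is continuous. In case (c), $c_j=c$ is a Lebesgue point of $W_i$ and $\ell_j=b-a$. In either case the upper limit in $j$ of the last integral is at most $W_i(c)+\varepsilon(h)$, where $\varepsilon(h)\to0$ as $h\to0$.

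On the other hand, Lemma 5.4, (3), the lower semicontinuity of $W_i$ and Fatou's lemma give

$$\liminf_j\mathcal F_j(u_j;T_i)\ge2\delta\,W_i(c)-C\delta^2.$$

The total limit perturbation has $L^1$ norm $O(h^2)$, and $\mu$ vanishes on it. Thus (11) yields

$$0\le-h\,\mathcal G(\beta)+Ch/n+Cnh\,\varepsilon(h)+C_nh^2.$$

Divide by $h$, let $h\to0$, and then let $n\to\infty$. We obtain $\mathcal G(\beta)\le0$, a contradiction.

**Step 5: case (d).** Take for $w$ in (11) the affine function with the same end values as $u_j$. Its slope is bounded by (10), so $\mathcal F_j(u_j)$ is bounded. By superlinearity the $\dot u_j$ are equi-integrable. Hence $u$ is continuous on $[0,1]$, which contradicts $u(0)\neq y_0$. □

## 6. Proofs of Theorems 3.1 and 3.2 and of Corollary 3.3

We use Ioffe's theorem [13] in the following form. If a nonnegative Lagrangian is lower semicontinuous and convex in $\xi$, its integral functional is sequentially lower semicontinuous for the weak convergence in $W^{N,1}$.

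**Proof of Theorem 3.1.** Let $(y_j)$ be a minimizing sequence for $(\mathrm P_\omega)$. By the de la Vallée Poussin criterion, for each $j$ there is an even, convex, superlinear function $\vartheta_j\ge0$ with $\int\vartheta_j(y_j^{(N)})<+\infty$. Set

$$\theta_j:=\varepsilon_j\max\{\vartheta_j-\vartheta_j(j),0\},$$

with $\varepsilon_j>0$ so small that $\int\theta_j(y_j^{(N)})\le1/j$. The functional $I_j$ is superlinear, so the direct method gives a minimizer $x_j$ with datum $\omega$. Moreover

$$I(x_j)\le I_j(x_j)\le I(y_j)+1/j\to\inf(\mathrm P_\omega).$$

If $(x_j^{(N)})$ has a subsequence that is bounded in $L^\infty$, a weak limit of that subsequence of $(x_j)$ is a minimizer. Otherwise (10) holds with $J_j=[a,b]$, and Proposition 5.1 applies.

In that case, along a subsequence, $v_j$ converges boundedly on $]a,b[$ to the constant $c:=A_{N-1}+(b-a)y_0$. Hence $x_j$ converges in $C^{N-2}([a,b])$ to a polynomial $q$ with $q^{(N-1)}\equiv c$. It follows that $\omega\in\mathcal E$, $q=q_\omega$, $c=c_\omega$ and

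$$D_a=(b-a)(u(0)-y_0),\qquad D_b=(b-a)(u(1)-y_0).$$

Together with the sign condition in Proposition 5.1, this shows that $\omega\in\overline{\mathcal C}$.

In case (i) we conclude that $D_a=D_b=0$. In cases (ii) and (iii) the same conclusion follows from parts (c) and (a) of Proposition 5.1. Thus $q$ is admissible and $u$ is constant on $[0,1]$. Lemma 5.4, lower semicontinuity and Fatou's lemma give

$$\inf(\mathrm P_\omega)=\lim_jI_j(x_j)\ge\liminf_j\int_a^b\Lambda(z_j,v_j,0)\,dt\ge I(q).$$

So $q$ is a minimizer.

Finally, almost every $c\in\mathbb R$ is a Lebesgue point of $\Lambda(z,\cdot,0)$ for all $z$ in a countable dense set. By (S), it is then a Lebesgue point for every $z$. Since $\omega\mapsto c_\omega$ is a nonzero linear form, (ii) holds for almost every $\omega$. □

**Proof of Theorem 3.2.** If the conclusion fails, there are data $\omega_j\to\omega$ in $\mathcal K$ and corresponding minimizers $x_j$ with $\|\dot v_j\|_\infty\to+\infty$. We apply Sections 4 and 5 with $\theta_j\equiv0$.

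Taking $J_j=[a,b]$ shows, as in the previous proof, that $\omega\in\overline{\mathcal C}$. This settles case (i).

In the other cases, fix

$$R>\max\Big\{R_0,\ \frac{M}{\alpha(b-a)}\Big\}.$$

By Lebesgue's differentiation theorem, there are intervals on which the mean of $|\dot v_j|$ tends to $+\infty$ with $j$. Its mean on $[a,b]$ is less than $R$. Enlarging these intervals continuously, we find $J_j$ containing them on which the mean is exactly $R$. Then (10) holds.

By (6), $|u_j(1)-u_j(0)|\ge R-R_0>0$. But Proposition 5.1 gives $u(0)=u(1)$, a contradiction. □

**Proof of Corollary 3.3.** Along a minimizing sequence the initial values and the integrals $\int|x^{(N)}|$ are bounded. Hence the boundary data are bounded. By Theorem 3.1 we may replace each arc by a minimizer with the same datum. By Theorem 3.2 the new sequence is bounded in $W^{N,\infty}$. Any weak limit point is a minimizer, by the lower semicontinuity of $I$ and $\Psi$. □

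## 7. Proof of Theorem 3.4

**Step 1: the Lagrangian.** Put $\Gamma(s):=\int_s^{+\infty}g(r)r^{-2}dr$, so that $\Phi(s)=s\Gamma(s)$. By the Cauchy–Schwarz inequality and the assumption at $0$, the number $\Gamma_0:=\Gamma(0)$ is finite. Hardy's inequality gives

$$m:=\int_0^{+\infty}\Gamma(s)^2\,ds\le4\int_0^{+\infty}\frac{g(s)^2}{s^2}\,ds<+\infty.$$

For $s>0$ we have

$$\Phi'(s)=\Gamma(s)-\frac{g(s)}s=\int_s^{+\infty}\frac{g(r)-g(s)}{r^2}\,dr,\qquad\Phi(s)-s\Phi'(s)=g(s).$$

Thus $\Phi'$ is positive and nonincreasing, and $g(s)\le\Phi(s)\le\Gamma_0s$. In particular $\Phi$ is a concave increasing bijection of $[0,+\infty[$.

For $K>\Gamma_0$, the Lagrangian (2) therefore satisfies (A) and (S). For $p\in\partial_\xi\Lambda$ we have $p\xi-\Lambda=g(|\xi|)+K\mathbf 1_{\{c_\omega\}}(v)$, so $g_\rho=g$.

The function $f:=\Gamma\circ\Phi^{-1}$ satisfies $0\le f\le\Gamma_0$ and $\int_0^{+\infty}f=\int_0^{+\infty}\Gamma\Phi'\le m$. Moreover

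$$\Phi(s)\le e+sf(e)\qquad\text{for all }s,e\ge0.\tag{14}$$

Indeed, if $\Phi(s)>e$, then $\Gamma(s)\le f(e)$.

**Step 2: an upper bound for the infimum.** Write $w:=x^{(N-1)}-c_\omega$. Comparing $x$ with $q_\omega$, we see that the admissible arcs correspond to the functions $w\in W^{1,1}([a,b])$ with

$$w(a)=D_a,\qquad w(b)=D_b,\qquad\mu(w)=0.$$

Their cost is given by

$$\mathcal I(w):=I(x)+K(b-a)=K\int_a^b|\dot w|+K\,|\{w\ne0\}|-\int_a^b\Phi(|\dot w|).$$

Put $D:=|D_a|+|D_b|>0$. Let $w_\varepsilon$ be the continuous function with end values $D_a$ and $D_b$ that vanishes on $[a+\varepsilon,b-\varepsilon]$ and is affine on the two remaining intervals. Then $\mathcal I(w_\varepsilon)\le KD+2K\varepsilon$ and $\mu(w_\varepsilon)=O(\varepsilon)$.

Lemma 4.1, with $\delta=\sqrt\varepsilon$, makes $w_\varepsilon$ admissible at an additional cost $O(\sqrt\varepsilon)$. Hence the infimum of $\mathcal I$ over admissible functions is at most $KD$.

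**Step 3: every admissible $w$ satisfies $\mathcal I(w)>KD$.** Since $\int w=0$, the function $w$ has a zero. Let $t_1\le t_2$ be its first and last zeros, and set

$$X:=\int_a^b|\dot w|-D\ge\int_{t_1}^{t_2}|\dot w|,\qquad\tau:=|\{w\ne0\}|>0.$$

Then

$$\mathcal I(w)-KD=K(X+\tau)-\int_a^b\Phi(|\dot w|).$$

Suppose first that $\tau\ge(b-a)/4$. Since $\int\Phi(|\dot w|)\le\Gamma_0(D+X)$, the right side is positive as soon as $K>\Gamma_0$ and $K>4\Gamma_0D/(b-a)$.

Now suppose that $\tau<(b-a)/4$. Then $t_1-a$ and $b-t_2$ are less than $(b-a)/4$. The function $w$ has the sign of $D_a$ on $[a,t_1[$ and the sign of $D_b$ on $]t_2,b]$. Choose

$$\pi:=\pm1\quad\text{if }D_aD_b\ge0,\qquad\pi(t):=\pm\frac{a+b-2t}{b-a}\quad\text{if }D_aD_b<0.$$

The second case occurs only for $N\ge3$, because $\omega$ is critical. So $\deg\pi\le N-2$ and $|\pi|\le1$. With the appropriate sign, $\pi w\ge|w|/2$ outside $[t_1,t_2]$. On $[t_1,t_2]$ we have $|w|\le X/2$. From $\int\pi w=0$ we deduce

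$$\|w\|_{L^1}\le3\int_{t_1}^{t_2}|w|\le\tfrac32X\tau.\tag{15}$$

Let $n(y)$ be the number of points at which $|w|=y$. For $y>0$,

$$n(y)\ge n_0(y):=\mathbf 1_{\{y<|D_a|\}}+\mathbf 1_{\{y<|D_b|\}},$$

and the area formula gives $\int_0^{+\infty}(n-n_0)=X$. Apply (14) with $s=|\dot w|$ and $e=\lambda|w|$, where $\lambda>0$. Using the area formula again,

$$\int_a^b\Phi(|\dot w|)\le\lambda\|w\|_{L^1}+\int_0^{+\infty}n(y)f(\lambda y)\,dy\le\lambda\|w\|_{L^1}+\frac{2m}\lambda+\Gamma_0X.$$

Minimizing over $\lambda$ and using (15), we obtain

$$\int_a^b\Phi(|\dot w|)\le\sqrt{12\,mX\tau}+\Gamma_0X\le\big(\sqrt{3m}+\Gamma_0\big)(X+\tau).$$

Thus $\mathcal I(w)>KD$ if $K>\sqrt{3m}+\Gamma_0$. Together with Step 2, this proves that $(\mathrm P_\omega)$ has no minimizer for large $K$.

**Step 4: loss of the uniform bound.** Let $\omega_\varepsilon$ be the datum of the arc that has the initial values of $\omega$ and whose derivative of order $N-1$ is $c_\omega+w_\varepsilon$. Then $\omega_\varepsilon\to\omega$.

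For small $\varepsilon$, the polynomial $\pi$ of Step 3 satisfies $\int\pi w_\varepsilon>0$, so $\mu(w_\varepsilon)\neq0$. Hence either $\omega_\varepsilon\notin\mathcal E$, or $c_{\omega_\varepsilon}\ne c_\omega$. In the second case $\Lambda(z,\cdot,0)$ is continuous at $c_{\omega_\varepsilon}$. In both cases Theorem 3.1 gives a minimizer $x_\varepsilon$ of $(\mathrm P_{\omega_\varepsilon})$, and

$$I(x_\varepsilon)+K(b-a)\le KD+2K\varepsilon.$$

Suppose that $\|x_\varepsilon^{(N)}\|_\infty$ were bounded along a sequence $\varepsilon\to0$. A weak limit would then be admissible for $(\mathrm P_\omega)$ and would satisfy $\mathcal I\le KD$, contrary to Step 3. □
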